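# THE BREAKDOWN OF CROSS-VALIDATION IN KERNEL SMOOTHING WITH CORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation selects a nearly interpolating kernel estimate when the errors have enough positive correlation. An expansion of Altman (1990) places this breakdown at a threshold on the sum of the correlations. In this paper, a necessary and sufficient condition is found for the selected estimator to be consistent. The setting is an equally spaced design, a twice continuously differentiable, nondegenerate mean, short-memory linear errors with four moments, and a unimodal kernel of compact support. The criterion is summed over interior points and minimized over integer windows.

For smooth kernels that are flat at the origin, cross-validation, generalized cross-validation and AIC are shown to fail strictly before the classical threshold. They pass directly from the rate $n^{-4/5}$ to inconsistency. For nonnegative correlations, the classical threshold is shown to be exact for cross-validation with the triangular kernel, and for Rice's $T$ with the quadratic kernel. At the threshold, the squared error is of order $n^{-1/3}$ in the first case, except for one correlation function, and of order $n^{-1/5}$ in the second. The limit law of the bandwidth is found throughout these two transitions.

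Keywords: kernel regression; autocorrelation; bandwidth; cross-validation; consistency; phase transition.

## 1. INTRODUCTION

The bandwidth of a kernel smoother is often chosen by cross-validation (CV) or an asymptotically equivalent criterion. Positively correlated errors make these criteria undersmooth. Let $S_\rho$ be the sum of the correlations at positive lags, let $K$ be the kernel, and let $W_K=\int K^2$. Altman (1990) showed that the variance term of the expected criterion is proportional to

$$a=W_K(1+2S_\rho)-4K(0)S_\rho=W_K\Big(1-\frac{S_\rho}{S^*}\Big),\qquad S^*=\frac{W_K}{4K(0)-2W_K}. \tag{1}$$

This suggests that the selected bandwidth has the right order when $S_\rho<S^*$, and collapses when $S_\rho>S^*$.

For the uniform kernel and AR(1) errors, $S^*$ corresponds to a lag one correlation of $1/3$. Yet Altman's simulations already tend to interpolation at $.3$. It is shown below that this persists in large samples, and that the true threshold is $.2607\ldots$. At smaller positive correlations, CV asymptotically loses less than 19% against the best bandwidth. At larger ones it is inconsistent. At the threshold itself, each outcome has limiting probability one half.

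The example raises three questions. Exactly when does a selection criterion break down? For which kernels and criteria is $S^*$ the true threshold? When it is, what is selected at $S^*$, where the leading variance term vanishes?

The closest earlier results describe the two sides of the breakdown. Hart (1991) showed that CV nearly interpolates under sufficiently strong correlation. Chu and Marron (1991) found the limiting distribution of the CV bandwidth where it keeps the usual order. Much later work has been on repairing the criterion (Hall, Lahiri and Polzehl 1995; Opsomer, Wang and Yang 2001; De Brabanter et al. 2011). The condition $a=0$ is an analogue of the minimal penalty of Birgé and Massart (2007) and Arlot and Bach (2009), surveyed by Arlot (2019).

The estimators considered here are

$$\hat f_m(i/n)=\sum_j w_m(j)\,y_{n,i+j},\qquad w_m(j)=\frac{K(j/m)}{\sum_k K(k/m)}. \tag{2}$$

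The integer $m\ge2$ is called the window, and $m/n$ is the bandwidth. The kernel always satisfies:

A) $K$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere, continuous at 0 and nonincreasing on $[0,1)$.

Some results also need:

B) $K$ is continuous on the real line and has two continuous derivatives on $[0,1]$.

The uniform kernel satisfies A and has $S^*=1/2$. The triangular kernel $1-|x|$ and the quadratic kernel $\frac34(1-x^2)$ satisfy A and B. They have $S^*=1/4$ and $S^*=1/3$ respectively.

## 2. MODELS

The observations are $y_{n,i}=f(i/n)+\varepsilon_{n,i}$ for $1\le i\le n$. To exclude boundary effects, fix $0<\delta<\frac12$ and let $J=[\delta,1-\delta]$. Let $I_n=\{i:i/n\in J\}$ have $N$ elements. The admissible windows are $2\le m\le\delta n$. The selected window $\hat m$ is the smallest minimizer of

$$G_n(m)=\frac{\Xi_m}{N}\sum_{i\in I_n}\big(y_{n,i}-\hat f_m(i/n)\big)^2,\qquad \Xi_m=\Xi(w_m(0)). \tag{3}$$

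The penalizing function satisfies:

C) $\Xi$ is positive with three continuous derivatives on $[0,w_2(0)]$, and $\Xi(u)=1+2u+\gamma u^2+O(u^3)$.

Criteria of this form are asymptotically equivalent for independent errors (Härdle, Hall and Marron 1988). CV and generalized cross-validation coincide here, with $\Xi(u)=(1-u)^{-2}$ and $\gamma=3$. AIC has $\Xi(u)=e^{2u}$ and $\gamma=2$. The criterion $T$ of Rice (1984) has $\Xi(u)=(1-2u)^{-1}$ and $\gamma=4$.

The mean function must produce some bias at every bandwidth:

D) $f$ has two continuous derivatives, and $f''$ is not identically zero on $J$. For no $\lambda\in(0,\delta]$ does $\int K(v)f(x+\lambda v)\,dv$ equal $f(x)$ throughout $J$.

Every nonconstant sinusoid satisfies D. Write $s_K=\int x^2K(x)\,dx$ and $\beta=s_K^2\int_J (f'')^2/(4|J|)$.

As in Altman's model, the correlation may depend on $n$. The error variance is taken to be 1, since rescaling the data does not change $\hat m$.

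E) $\varepsilon_{n,i}=\sum_j\psi_{n,j}z_{i-j}$, where the $z_i$ are i.i.d. with mean 0, variance 1 and finite fourth moment, and $\sum_j\psi_{n,j}^2=1$. For some sequence $\psi$ with $\sum\psi_j\neq0$,

$$\sum_j(1+j^2)|\psi_j|<\infty,\qquad \sum_j(1+j^2)|\psi_{n,j}-\psi_j|\to0 .$$

The errors are called *fixed* if $\psi_n=\psi$. Let $\rho_n$ and $\rho$ be the correlation functions belonging to $\psi_n$ and $\psi$. Condition E implies $\sum(1+j^2)|\rho_n(j)-\rho(j)|\to0$. Put $h(\omega)=\sum_j\rho(j)\cos j\omega$ and $H=h(0)=1+2S_\rho>0$.

The loss is $ASE(m)=N^{-1}\sum_{i\in I_n}(\hat f_m(i/n)-f(i/n))^2$. The selected estimator is called *consistent* if $ASE(\hat m)\to0$ in probability.

## 3. CONSISTENCY OF THE SELECTED ESTIMATOR

At a window with $m\to\infty$ and $m/n\to0$, the criterion tends to the error variance, 1. At a fixed window it tends to $1+\Delta(m)$, where

$$\Delta(m)=\frac1{2\pi}\int_{-\pi}^{\pi}g_m h,\qquad g_m(\omega)=\Xi_m\Big(1-\sum_jw_m(j)\cos j\omega\Big)^2-1. \tag{4}$$

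Let $\Delta_n$ and $a_n$ denote $\Delta$ and $a$ computed from $\rho_n$. Lemma A.1 shows that $m\Delta(m)\to a$. So (1) describes only the tail of the sequence $\Delta$, while the selection depends on all of it.

**Theorem 1:** Suppose conditions A, C, D and E hold. For fixed errors, the selected estimator is consistent if and only if

$$\Delta(m)>0\quad\text{for every } m\ge2. \tag{5}$$

Whether or not the errors are fixed, the following also hold.

(i) If $\Delta$ takes a negative value, then with probability tending to 1, $\hat m$ belongs to the finite set of minimizers of $\Delta$.

(ii) If $a>0$ and (5) holds, then, in probability,

$$\frac{\hat m}{n^{4/5}}\to\Big(\frac a{4\beta}\Big)^{1/5},\qquad \frac{ASE(\hat m)}{\min_m ASE(m)}\to\frac{4r^{-1/5}+r^{4/5}}5,\qquad\text{where } r=\frac a{HW_K}. \tag{6}$$

(iii) Suppose $a>0$, $\Delta\ge0$, and the finite set $\mathcal Z=\{m:\Delta(m)=0\}$ is not empty. Suppose $\sqrt n\,\Delta_n(m)$ has a finite limit $d_m$ for each $m\in\mathcal Z$. Then

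$$P(\hat m\in\mathcal Z)\to P\Big(\min_{m\in\mathcal Z}(d_m+\Gamma_m)<0\Big),$$

where $\Gamma$ is centered Gaussian with covariances $(\pi|J|)^{-1}\int_{-\pi}^{\pi}g_mg_{m'}h^2$. The minimizer of $G_n$ over the windows outside $\mathcal Z$ satisfies (6).

The proof is in Appendix section A.2.

The idea of examining fixed windows, and the collapse in (i), go back to Hart (1991). The bandwidth constant in (6) is that of Altman and of Chu and Marron. Theorem 1 adds the exact criterion (5) for a search over all admissible windows, and the behavior on its boundary. With fixed errors and a single zero of $\Delta$, the limiting probability in (iii) is $1/2$.

## 4. LOCATING THE THRESHOLD

If $S_\rho>S^*$ then $a<0$, so (5) fails. At $S_\rho=S^*$, the sign of $\Delta(m)$ for large $m$ depends on the next term of its expansion. Let $\kappa=-K'(0+)$ and $D_\rho=\sum_{j\ge1}j^2|\rho(j)|$.

**Theorem 2:** Under conditions A–C, for every correlation function with $D_\rho<\infty$ and every $m\ge2$,

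$$\Big|\frac{\Delta(m)}{\Xi_m}-\frac am-\frac{b_2}{m^2}\Big|\le\frac{C(1+D_\rho)}{m^3},\qquad b_2=4\kappa\sum_{j\ge1}j\rho(j)-(4-\gamma)K(0)^2. \tag{7}$$

The constant $C$ depends only on $K$ and $\Xi$.

The proof is in Appendix section A.3.

**Corollary (2.1):** Suppose conditions A–E hold with fixed errors, $\kappa=0$ and $\gamma<4$. There is an $\eta>0$, depending only on $K$ and $\Xi$, such that the selected estimator is inconsistent whenever

$$S_\rho\ge S^*-\frac{\eta}{1+D_\rho}.$$

**Corollary (2.2):** Under the same conditions, either the selected estimator is inconsistent, or (6) holds and $ASE(\hat m)$ is of order $n^{-4/5}$.

Proof: Here $b_2$ is negative and does not depend on $\rho$. Take $m=1+\lceil 2C(1+D_\rho)/|b_2|\rceil$. By (7), $\Delta(m)<0$ whenever $a<|b_2|/(2m)$. With (1) and Theorem 1, this gives the first corollary. Consistency therefore forces $a>0$ as well as (5), which gives the second.

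The corollaries cover CV and AIC with the quadratic, biweight and tricube kernels. Equation (7) also suggests two ways to remove the early failure. One is a kernel with a corner at the origin, and the other is a penalty with $\gamma=4$. The next theorem shows that each can succeed, for all windows and all nonnegative correlations at once.

**Theorem 3:** Suppose conditions D and E hold with fixed errors, and $\rho(j)\ge0$ for all $j$.

(a) For CV with the triangular kernel, the selected estimator is consistent if and only if $S_\rho\le1/4$, with one exception. If $\rho(1)=1/4$ and $\rho(j)=0$ for $j\ge2$, then $\Delta(m)=0$ for every $m$, and the estimator is inconsistent.

(b) For Rice's $T$ with the quadratic kernel, the selected estimator is consistent if and only if $S_\rho\le1/3$.

In both cases (6) holds whenever $S_\rho<S^*$.

The proof is in Appendix section A.4.

## 5. BEHAVIOR AT THE THRESHOLD

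When $S^*$ is the true threshold, the window must pass from order $n^{4/5}$ to order 1 as $a_n$ crosses zero. This section describes the passage, under the following condition:

F) $a=0$, (5) holds, and for some $p\in\{2,3\}$ and $b>0$,

$$\Delta_n(m)=(1+o(1))\frac{a_n}m+\frac{b+o(1)}{m^p}\qquad\text{as } m,n\to\infty .$$

**Lemma 4.1:** Suppose E holds, $\rho(j)\ge0$ for all $j$, and $S_\rho=S^*$. For CV with the triangular kernel, apart from the exception in Theorem 3, F holds with $p=2$ and $b=4\sum_{j\ge2}(j-1)\rho(j)$. For $T$ with the quadratic kernel, F holds with $p=3$ and $b=\frac14+\frac32\sum_{j\ge1}j^2\rho(j)$.

The proof is in Appendix section A.4.

Under F, the expected criterion is so flat that its random fluctuation affects the minimizer to first order. Let $L=2K-K*K$, let $X$ be a standard Brownian motion, and put

$$Z(t)=\frac{2H}{\sqrt{|J|}}\int_0^\infty\frac1t\,L\Big(\frac xt\Big)\,dX(x),\qquad t>0. \tag{8}$$

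A Gaussian process approximation to a CV curve was used earlier by Hall and Marron (1991), to study its local minima for independent data.

**Theorem 4:** Suppose conditions A–F hold, and let $\nu=(p-1)/(2p-1)$. In each row of Table 1, $Y$ has almost surely a unique minimizer on $(0,\infty)$, and $\hat m/\mu_n$ converges to it in distribution.

Table 1. The selected window near the threshold

| Row | Approach to the threshold | $\mu_n$ | $Y(t)$ |
|---|---|---|---|
| 1 | $n^\nu a_n\to-\infty$ | $\lvert a_n\rvert^{-1/(p-1)}$ | $-1/t+b/t^p$ |
| 2 | $n^\nu a_n\to\theta\in\mathbb R$ | $n^{1/(2p-1)}$ | $\theta/t+b/t^p+Z(t)$ |
| 3 | $n^\nu a_n\to\infty,\ n^{1/9}a_n\to0$ | $na_n^2$ | $1/t+Z(t)$ |
| 4 | $n^{1/9}a_n\to\theta\in(0,\infty)$ | $n^{7/9}$ | $\theta/t+\beta t^4+Z(t)$ |
| 5 | $n^{1/9}a_n\to\infty$ | $(a_nn^4)^{1/5}$ | $1/t+\beta t^4$ |

The proof is in Appendix section A.5.

**Corollary (4.1):** Under the conditions of Theorem 4, $\hat m\,ASE(\hat m)\to HW_K$ in probability in every row. In particular, for fixed errors,

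$$n^{1/(2p-1)}ASE(\hat m)\ \to\ HW_K\Big/\operatorname*{argmin}_{t>0}\{b/t^p+Z(t)\}\quad\text{in distribution.}$$

This follows from Lemmas A.1 and A.3, because $\mu_n\to\infty$ and $\mu_n=o(n^{4/5})$ in every row.

Of the five rows, only the last obeys the first order formula $\hat m\sim(a_nn^4/4\beta)^{1/5}$. The range in which that formula fails thus shrinks at the very slow rate $n^{-1/9}$. In the first three rows, the limit does not involve the mean function.

## 6. EXAMPLE: AUTOREGRESSIVE ERRORS

Let the errors be fixed and AR(1), with $\rho(j)=\phi^{|j|}$ and $0\le\phi<1$. Then $S_\rho=\phi/(1-\phi)$. Conditions D and E are assumed throughout.

For the uniform kernel, CV predicts each observation by the mean of its $k=m-1$ neighbors on each side. Expanding the variance of the prediction error gives

$$2k^2\Delta(k+1)=k-\sum_{j=1}^k(2k+1+j)\phi^j+\sum_{j=k+1}^{2k}(2k+1-j)\phi^j .$$

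For $k=1$ the right side is $1-4\phi+\phi^2$, which is positive for $\phi\le.261$. For $k\ge3$ and $\phi\le.261$ it is at least

$$k(1-2S_\rho)-S_\rho-\phi/(1-\phi)^2\ \ge\ .29k-.84\ >\ 0.$$

For $k=2$ it equals $(1+\phi)(\phi^3+\phi^2-8\phi+2)$. The cubic is decreasing on $[0,1]$, with root $\phi^*=.2607\ldots$.

So CV is consistent exactly when $\phi<\phi^*$. In that range $r=(1-3\phi)/(1+\phi)$ lies in $(.172,1]$, and the loss ratio in (6) is below 1.19. At $\phi^*$, CV selects the five point running mean with probability tending to $1/2$.

For the quadratic kernel, $S^*$ corresponds to $\phi=1/4$. Direct calculation gives

$$\text{CV:}\quad 338\,\Delta(3)=89-336\phi-196\phi^2+80\phi^3+25\phi^4,$$

$$\text{AIC:}\quad \Delta(2)=.18\,e^{.8}(3-4\phi+\phi^2)-1 .$$

The first is negative at $\phi=.24$, and the second at $\phi=.14$. CV and AIC are therefore inconsistent at these respective values. By Theorem 3, $T$ has limiting loss ratios of about 1.60 and 1.06 at the same values.

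At $\phi=1/4$, $T$ with the quadratic kernel selects a random window of order $n^{1/5}$. At $\phi=1/5$, CV with the triangular kernel selects a random window of order $n^{1/3}$.

## 7. CONCLUSIONS

Under the conditions of this paper, the sum of the correlations does not by itself decide whether a selection criterion works. For a fixed error process, consistency holds exactly when every fixed window has a limiting criterion value above the error variance.

Criteria that agree to first order can differ on this point. With the quadratic kernel and nonnegative correlations, Rice's $T$ is consistent up to the classical threshold, while CV and AIC fail earlier. Since $T$ needs no estimate of the correlation, this gain costs nothing to compute. A correction for correlation is still needed to reach the optimal constant, or to go beyond $S^*$.

The results are asymptotic. They do not cover boundary points, noninteger windows, or kernels of order higher than two.

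## APPENDIX: PROOF OF THEOREMS

### A.1 Preliminary Lemmas

Conditions A, C, D and E are assumed in this section, and $n$ is large. The positive constants $c$ and $C$ do not depend on $m$ or $n$. A *block* is the set of admissible windows in $[M,2M]$, where $M$ is a power of 2. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

Let $L_m=2w_m-w_m*w_m$. From (4),

$$\Delta_n(m)/\Xi_m=1-1/\Xi_m-\sum_{j\in\mathbb Z}\rho_n(j)L_m(j). \tag{A.1}$$

Let $U_m$ be convolution with $w_m$, a symmetric operator of norm at most 1. Let $\Pi$ be the projection on the coordinates in $I_n$. Writing $f$ for the vector of means, define

$$e_m=\Pi(1-U_m)f,\qquad B_n(m)=e_m'e_m/N,\qquad V_n(m)=\sum_j\rho_n(j)(w_m*w_m)(j),$$

$$A_m=(\Xi_m-1)\Pi+\Xi_m(U_m\Pi U_m-\Pi U_m-U_m\Pi).$$

Then $\hat m$ minimizes

$$\tilde G_n(m)=G_n(m)-\varepsilon'\Pi\varepsilon/N=\Delta_n(m)+\Xi_mB_n(m)+Q_n(m)+R_n(m), \tag{A.2}$$

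where $Q_n(m)=\varepsilon'A_m\varepsilon/N-\Delta_n(m)$ has mean zero and $R_n(m)=2\Xi_me_m'(1-U_m)\varepsilon/N$.

**Lemma A.1:** As $m,n\to\infty$, $m\Delta_n(m)\to a$ and $mV_n(m)\to HW_K$. If also $m/n\to0$, then $(n/m)^4B_n(m)\to\beta$. Further, $\sup_m|\Delta_n(m)-\Delta(m)|\to0$. For all admissible $m$, both $mV_n(m)$ and $(n/m)^4B_n(m)$ lie in $[c,C]$.

Proof: Put $k_m=\sum_jK(j/m)$. By monotonicity, $k_m$ is nondecreasing and $|k_m-m|\le K(0)$. Hence $w_m(j)$ and $(w_m*w_m)(j)$ are at most $C/m$. For fixed $j$, $mw_m(j)\to K(0)$. Also $m(w_m*w_m)(0)\to W_K$, and unimodality gives

$$|(w_m*w_m)(j)-(w_m*w_m)(0)|\le2|j|\,w_m(0)^2 .$$

The limits for $\Delta_n$ and $V_n$ now follow from (A.1), dominated convergence and $\sum|\rho_n(j)-\rho(j)|\to0$. For fixed $m$, $V_n(m)$ has a positive limit, because $h$ is continuous with $h(0)>0$ and the weights sum to 1. This gives the bounds on $mV_n(m)$.

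For $i\in I_n$, symmetry of the weights gives

$$e_m(i)=-\tfrac12\sum_jw_m(j)\Big\{f\big(\tfrac{i+j}n\big)+f\big(\tfrac{i-j}n\big)-2f\big(\tfrac in\big)\Big\}. \tag{A.3}$$

So $|e_m(i)|\le C(m/n)^2$. If $m/n\to0$, then uniformly in $i$,

$$(n/m)^2e_m(i)=-\tfrac12f''(i/n)\sum_j(j/m)^2w_m(j)+o(1).$$

The last sum is positive for each $m\ge2$ and tends to $s_K$, which gives the limit $\beta$. If $m/n\to\lambda>0$, then $B_n(m)$ has a positive limit by D. The uniform lower bound follows by passing to subsequences.

**Lemma A.2:** For $m,m'$ in the block $[M,2M]$, with $d=|m-m'|$,

$$\|Q_n(m)\|\le C(nM)^{-1/2},\qquad\|Q_n(m)-Q_n(m')\|\le C(nM)^{-1/2}(d/M)^{1/2}. \tag{A.4}$$

The maximum of $|Q_n|$ over the block has norm at most $C(nM)^{-1/2}\log 2M$. Under B, the factor $(d/M)^{1/2}$ can be replaced by $d/M$, and the logarithm can be dropped. There is a variable $\xi_n$ with $E\xi_n^2\le C\log n$ such that, for all $m$ and all $\eta>0$,

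$$|R_n(m)|\le\xi_nn^{-1/2}(m/n)^2\le\eta(m/n)^4+\xi_n^2/(\eta n). \tag{A.5}$$

Proof: Write $\varepsilon=\Psi_nz$, where the operator $\Psi_n$ has norm at most $\sum_j|\psi_{n,j}|\le C$. For a symmetric matrix $F$,

$$\operatorname{Var}(z'Fz)=2\|F\|_{HS}^2+(Ez_0^4-3)\sum_kF_{kk}^2\le C\|F\|_{HS}^2, \tag{A.6}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Hence $\operatorname{Var}(\varepsilon'A\varepsilon)\le C\|A\|_{HS}^2$ for symmetric $A$. Also $\operatorname{Var}(x'\varepsilon)\le Cx'x$ for a vector $x$.

Let $m<m'$. The differences $K(j/m')-K(j/m)$ lie in $[0,K(0)]$, and they sum to $k_{m'}-k_m\le Cd$. Therefore

$$\|w_m-w_{m'}\|_1\le Cd/M,\qquad\|w_m-w_{m'}\|_2^2\le Cd/M^2,\qquad|\Xi_m-\Xi_{m'}|\le Cd/M^2 .$$

Under B the kernel is Lipschitz, and the middle bound improves to $Cd^2/M^3$. Since $\|\Pi U_m\|_{HS}^2=N\|w_m\|_2^2$, and likewise for $U_m-U_{m'}$,

$$\|A_m\|_{HS}^2\le Cn/M,\qquad\|A_m-A_{m'}\|_{HS}\le C\sqrt n\,\big(\|w_m-w_{m'}\|_2+d/M^2\big).$$

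This proves (A.4) and its improvement.

Each window in the block is reached from $M$ by at most one dyadic step of each length $2^l\le M$. There are at most $M/2^l$ such steps of length $2^l$. Summing their second moments shows that the largest increment of $Q_n$ over them has norm at most $C(nM)^{-1/2}$. Summing over $l$ gives the maximal bound. Under B it suffices to add the norms of the $M$ unit increments.

By (A.3), $|e_{m+1}(i)-e_m(i)|\le C(M/n)^2/M$. Thus $\|R_n(m)\|\le Cn^{-1/2}(M/n)^2$, and each unit increment of $R_n$ obeys the same bound divided by $M$. The block maximum of $|R_n|$ therefore has norm at most $Cn^{-1/2}(M/n)^2$. There are $O(\log n)$ blocks, which gives (A.5).

**Lemma A.3:** Let $\ell_n(m)=1/m+(m/n)^4$. Uniformly over admissible $m$,

$$\tilde G_n(m)=\Delta_n(m)+\Xi_mB_n(m)+o_p(\ell_n(m)),\qquad ASE(m)=(V_n(m)+B_n(m))(1+o_p(1)).$$

Proof: Since $\ell_n\ge n^{-4/5}$, both $(nm)^{-1/2}$ and $n^{-1/2}(m/n)^2$ are at most $n^{-1/2}\ell_n^{1/2}\le n^{-1/10}\ell_n$. Apply Lemma A.2 and sum over the blocks to obtain the first statement.

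The difference $ASE(m)-V_n(m)-B_n(m)$ is the centered version of $\varepsilon'U_m\Pi U_m\varepsilon/N$, minus $2e_m'U_m\varepsilon/N$. The proof of Lemma A.2 gives the same bounds for these two terms. Finally, $V_n+B_n\ge c\ell_n$ by Lemma A.1.

**Lemma A.4:** (a) For finitely many fixed windows with $\Delta(m)=0$, the variables $\sqrt n\,Q_n(m)$ converge jointly to the $\Gamma_m$ of Theorem 1. Each $\Gamma_m$ has positive variance.

(b) Under B, if $\mu_n\to\infty$ and $\mu_n/n\to0$, then $\sqrt{n\mu_n}\,Q_n(\lfloor\mu_nt\rfloor)$ converges in distribution to $Z(t)$, in the uniform norm on each compact subset of $(0,\infty)$.

Proof: Apply (A.6) to $F=\Psi_n'A_m\Psi_n-\Psi'A_m\Psi$, where $\Psi$ belongs to $\psi$. It shows that replacing $\psi_n$ by $\psi$ changes $Q_n(m)$ by $o((nm)^{-1/2})$ in norm. So the finite dimensional limits may be computed for fixed errors.

Let $\hat c(j)=N^{-1}\sum_{i,\,i+j\in I_n}\varepsilon_i\varepsilon_{i+j}$ and $\bar c(j)=\hat c(j)-E\hat c(j)$. Two classical results hold for linear processes with absolutely summable coefficients and i.i.d. innovations with finite fourth moment.

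1. Let $g$ range over finitely many even trigonometric polynomials, with Fourier coefficients $g_j$. The variables $\sqrt N\sum_jg_j\bar c(j)$ are jointly asymptotically normal, with covariances
$$\frac1\pi\int_{-\pi}^\pi g\tilde gh^2+(Ez_0^4-3)\sum_jg_j\rho(j)\sum_j\tilde g_j\rho(j)$$
(Brockwell and Davis 1991, Proposition 7.3.4).

2. Let $k$ be even and continuous on $[-1,1]$ with $k(0)=1$, and let the integers $q$ satisfy $q\to\infty$ and $q/N\to0$. Then $(N/q)^{1/2}\sum_{|j|\le q}k(j/q)\bar c(j)$ is asymptotically normal with variance $2H^2\int_{-1}^1k^2$ (Anderson 1971, Theorems 9.3.4 and 9.4.1).

For fixed $m$, $A_m$ differs in a bounded number of entries from the Toeplitz matrix on $I_n$ with symbol $g_m$. The first result then gives (a), since $\Delta(m)=0$ removes the fourth moment term. The variances are positive because $g_m(0)h(0)=-H$.

For (b), let $m\to\infty$ with $m/n\to0$. Riemann summation gives $L_m(j)=m^{-1}L(j/m)+O(m^{-2})$ uniformly in $j$, and both main terms vanish for $|j|\ge2m$. Let $\tilde A_m$ have entries $-m^{-1}L((i-j)/m)$ on $I_n\times I_n$, and zeros elsewhere. At distance more than $3m$ from the ends of $I_n$, the entries of $A_m-\tilde A_m$ are $O(1/m)$ on the diagonal and $O(m^{-2})$ off it. Near the ends there are $O(m^2)$ nonzero entries, each $O(1/m)$. So

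$$\|A_m-\tilde A_m\|_{HS}^2\le C(n/m^2+1)=o(n/m).$$

Since $L$ is Lipschitz, rounding $\mu_n$ or $\mu_nt$ has a negligible effect in the same sense, and $\mu_n$ may be taken to be an integer. For fixed $t_l>0$ and real $\theta_l$, put $\varphi(x)=\sum_l\theta_lt_l^{-1}L(x/t_l)$. Then

$$\sqrt{n\mu_n}\sum_l\theta_lQ_n(\lfloor\mu_nt_l\rfloor)=-\sqrt{n/\mu_n}\sum_j\varphi(j/\mu_n)\bar c(j)+o_p(1).$$

If $\varphi(0)\ne0$, the second result applies after rescaling $\varphi$. The limit is normal with variance $4H^2|J|^{-1}\int_0^\infty\varphi^2$, which is the variance of $\sum\theta_lZ(t_l)$. Since $L(0)=2K(0)-W_K>0$, such coefficient vectors are dense. The remaining ones follow by continuity, using (A.4).

For tightness, divide a compact interval into $O(1/\eta)$ pieces of length $\eta$. By Lemma A.2 under B, the oscillation of the process on one piece has norm at most $C\eta$ for large $n$. The largest oscillation therefore has norm at most $C\eta^{1/2}$.

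### A.2 Proof of Theorem 1

By Lemmas A.1 and A.3, the selected estimator is consistent if and only if $\ell_n(\hat m)\to0$ in probability. The same lemmas give, uniformly in $m$,

$$\tilde G_n(m)\ge\Delta(m)+c(m/n)^4-o_p(1). \tag{A.7}$$

They also give $\tilde G_n(m)\to\Delta(m)$ in probability for each fixed $m$.

(i) Since $\Delta(m)\to0$, its negative infimum is attained on a finite set and is separated from its other values. The result follows from (A.7) and the convergence at fixed $m$.

(ii) By Lemma A.1, $m\Delta_n(m)\ge c$ for all $m$. So $\Delta_n+\Xi_mB_n$ lies between $c\ell_n$ and $C\ell_n$, and its ratio to $\tilde G_n$ tends to 1 uniformly, in probability. Hence $\hat m/n^{4/5}$ is bounded away from 0 and $\infty$ in probability. Uniformly for $t$ in compact subsets of $(0,\infty)$,

$$n^{4/5}\tilde G_n(\lfloor tn^{4/5}\rfloor)\to a/t+\beta t^4,\qquad n^{4/5}ASE(\lfloor tn^{4/5}\rfloor)\to HW_K/t+\beta t^4 .$$

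The minimizer of $ASE$ is localized in the same way. Minimizing the two limits gives (6).

(iii) The argument for (ii) applies to the windows outside $\mathcal Z$. The minimum of $\tilde G_n$ over them is $O_p(n^{-4/5})=o_p(n^{-1/2})$. On $\mathcal Z$, (A.2), (A.5) and Lemma A.4 show that $\sqrt n\,\tilde G_n(m)$ converges jointly to $d_m+\Gamma_m$. The minimum of these limits has no atom at zero, which proves (iii).

It remains to prove that (5) is equivalent to consistency for fixed errors. Suppose (5) holds. Since $\tilde G_n(\lfloor\sqrt n\rfloor)\to0$ in probability, (A.7) gives $\Delta(\hat m)+c(\hat m/n)^4=o_p(1)$. Thus $\hat m\to\infty$ and $\hat m/n\to0$ in probability, and the estimator is consistent.

If $\Delta$ takes a negative value, (i) gives inconsistency. The remaining case is $\Delta\ge0$ with $\Delta(m_0)=0$ for some $m_0$. Let $\tau^2=\operatorname{Var}\Gamma_{m_0}$. By Lemma A.4,

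$$P\big(\sqrt n\,\tilde G_n(m_0)<-\tau\big)\to\Phi(-1)>.15 .$$

By (A.5) with $\eta$ small, $\tilde G_n(m)\ge-|Q_n(m)|-C\xi_n^2/n$ for all $m$. By Lemma A.2,

$$\Big\|\sqrt n\max_{m\ge2^k}|Q_n(m)|\Big\|\le C\sum_{l\ge k}(l+1)2^{-l/2}.$$

So for a large fixed $k$ and all large $n$, with probability at least $.95$, $\sqrt n\,\tilde G_n(m)>-\tau$ for every $m\ge2^k$. Hence $\liminf P(\hat m<2^k)\ge.1$, and the estimator is inconsistent.

### A.3 Proof of Theorem 2

Under B, the trapezoidal rule on $[0,1]$ gives

$$k_m=m(1+O(m^{-2})),\qquad\sum_jK(j/m)^2=mW_K(1+O(m^{-2})).$$

Also $K(x)=K(0)-\kappa|x|+O(x^2)$ on the whole line. For any symmetric weights,

$$(w*w)(0)-(w*w)(j)=\tfrac12\|w-w(\cdot+j)\|_2^2\le\tfrac12j^2\|w-w(\cdot+1)\|_2^2 . \tag{A.8}$$

For $w_m$ the right side is $O(j^2/m^3)$, since $K$ is Lipschitz. Hence, uniformly in $j$,

$$L_m(j)=\frac{2K(0)-W_K}m-\frac{2\kappa|j|}{m^2}+O\Big(\frac{1+j^2}{m^3}\Big).$$

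By C,

$$1-\frac1{\Xi_m}=\frac{2K(0)}m-\frac{(4-\gamma)K(0)^2}{m^2}+O(m^{-3}).$$

Substitute both expansions in (A.1), and use $\sum_{j\in\mathbb Z}(1+j^2)|\rho(j)|\le1+4D_\rho$.

### A.4 Proof of Theorem 3 and Lemma 4.1

If $S_\rho>S^*$, then $\Delta(m)<0$ for large $m$. By Theorem 1, it remains to determine the sign of $\Delta$ when $S_\rho\le S^*$. Write $w=w_m$ and $w_0=w_m(0)$.

*Triangular kernel with CV.* Here $w(j)=(m-|j|)_+/m^2$ and $1-1/\Xi_m=2w_0-w_0^2$. Summation gives

$$\|w\|_2^2=\frac{2m^2+1}{3m^3},\qquad\|w-w(\cdot+1)\|_2^2=\frac2{m^3}.$$

By the equality in (A.8),

$$L_m(1)=\frac{2(2m-1)(m-1)}{3m^3}=2(\|w\|_2^2-w_0^2)>0 .$$

So (A.1) becomes the identity

$$\frac{\Delta(m)}{\Xi_m}=\frac12L_m(1)(1-4S_\rho)+2\sum_{j\ge2}\rho(j)\big(L_m(1)-L_m(j)\big). \tag{A.9}$$

On $1\le j\le m$, a unit step lowers $2w$ by $2/m^2$ and changes $w*w$ by at most $1/m^2$. For $j\ge m$, $L_m(j)\le0$. Thus $L_m(j)<L_m(1)$ for all $j\ge2$.

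When $S_\rho\le1/4$, the right side of (A.9) is therefore positive, except when $\rho(1)=S_\rho=1/4$, where it is zero. At $S_\rho=1/4$, Theorem 2 applied to $\rho_n$ gives F, with $p=2$ and $b=4\sum_{j\ge1} j\rho(j)-1=4\sum_{j\ge2}(j-1)\rho(j)$.

*Quadratic kernel with $T$.* Here $w(j)=w_0(1-j^2/m^2)_+$ and $1-1/\Xi_m=2w_0$. Summation gives

$$w_0=\frac{3m}{4m^2-1},\qquad\|w\|_2^2=w_0\frac{4m^2+1}{5m^2},\qquad\|w-w(\cdot+1)\|_2^2=\frac{2w_0}{m^2}.$$

In particular $w_0\le2/5$, so C holds. Since $a=\frac32-\frac9{10}H$, (A.1) becomes

$$\frac{\Delta(m)}{\Xi_m}=\frac43w_0a+\frac{w_0H}{5m^2}+2\sum_{j\ge1}\rho(j)\big(L_m(0)-L_m(j)\big), \tag{A.10}$$

where

$$L_m(0)-L_m(j)=2(w_0-w(j))-\tfrac12\|w-w(\cdot+j)\|_2^2 .$$

For $1\le j<m$, (A.8) bounds the subtracted term by $w_0j^2/m^2=w_0-w(j)$. For $j\ge m$ that term is at most $\|w\|_2^2\le w_0$. Hence

$$0<L_m(0)-L_m(j)\le2w_0j^2/m^2\qquad(j\ge1),$$

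and (A.10) is positive whenever $a\ge0$.

For fixed $j$, Riemann summation gives $m^3\|w-w(\cdot+j)\|_2^2\to j^2\int (K')^2=\frac32j^2$. So $m^3(L_m(0)-L_m(j))\to\frac34j^2$. Identity (A.10) holds for any correlation function, and in particular for $\rho_n$. At the threshold $H=5/3$, and dominated convergence gives F with $p=3$ and the stated $b$.

### A.5 Proof of Theorem 4

*Scaling.* Let $u_n=\mu_n^p$ in row 1, $u_n=\sqrt{n\mu_n}$ in rows 2–4, and $u_n=\mu_n/a_n$ in row 5. Since $a_n\to0$, every row has $\mu_n\to\infty$, $\mu_n=o(n^{4/5})$ and $u_n=O(n^{8/9})$. Put

$$(\alpha_{1n},\alpha_{2n},\alpha_{3n},\alpha_{4n})=u_n\Big(\frac{a_n}{\mu_n},\ \frac b{\mu_n^p},\ \frac{\beta\mu_n^4}{n^4},\ \frac1{\sqrt{n\mu_n}}\Big).$$

By substitution, the limits $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$ in the five rows are

$$(-1,b,0,0),\quad(\theta,b,0,1),\quad(1,0,0,1),\quad(\theta,0,\beta,1),\quad(1,0,\beta,0).$$

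Let $Y_n(t)=u_n\tilde G_n(\lfloor\mu_nt\rfloor)$. Since $u_n\xi_n^2/n\to0$ in probability, (A.5) makes the contribution of $R_n$ negligible on compact sets. By F and Lemmas A.1 and A.4, $Y_n$ converges in distribution, uniformly on compact subsets of $(0,\infty)$, to

$$Y(t)=\alpha_1/t+\alpha_2/t^p+\alpha_3t^4+\alpha_4Z(t).$$

*The minimizer of $Y$.* In rows 1 and 5 the unique minimizers are $(pb)^{1/(p-1)}$ and $(4\beta)^{-1/5}$, and the minimum in row 1 is negative. For the other rows, integration by parts in (8) gives

$$Z(t)=-\frac{2H}{t\sqrt{|J|}}\int_0^2L'(v)X(tv)\,dv .$$

So almost surely $Z$ is continuous, $tZ(t)\to0$ as $t\to0$, and $Z(t)\to0$ as $t\to\infty$. In every row $\alpha_1>0$ or $\alpha_2>0$, so $Y(t)\to\infty$ as $t\to0$. As $t\to\infty$, $Y(t)$ tends to $\infty$ in row 4 and to 0 in rows 2 and 3.

The law of $\sqrt tZ(t)$ is a nondegenerate normal that does not depend on $t$. By Fatou's lemma, the event $\{\liminf_{t\to\infty}\sqrt tZ(t)\le-1\}$ has positive probability. The increments of $X$ on a bounded interval contribute $O(t^{-1/2})$ to $\sqrt tZ(t)$. So this is a tail event, and it has probability 1. Thus $Y$ takes negative values almost surely in rows 2 and 3, and the minimum is attained in every row.

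A Gaussian process with continuous paths on a $\sigma$-compact metric space almost surely has at most one minimizer, if all its increments between distinct points have positive variance (Kim and Pollard 1990, Lemma 2.6). This applies in rows 2–4, because the continuous functions $t^{-1}L(x/t)$ take distinct values at $x=0$.

*Tightness of $\hat m/\mu_n$.* Use F for large $m$, and $\Delta_n(m)\to\Delta(m)>0$ for the finitely many others. For large $n$ and all $m$, this gives

$$\Delta_n(m)\ge c\,(a_n^+/m+b/m^p)-Ca_n^-/m .$$

Write $t=m/\mu_n$, and let $\zeta_n$ be the maximum over $m$ of $u_n|Q_n(m)|/(t^{-1/4}+t^{-3/4})$. By Lemma A.2 under B, the block beginning at $M$ contributes at most

$$C\alpha_{4n}\min\{(M/\mu_n)^{1/4},(M/\mu_n)^{-1/4}\}$$

to $\|\zeta_n\|$. These terms have a bounded sum, so $\zeta_n=O_p(1)$. By Lemma A.1 and (A.5), uniformly over admissible $m$,

$$u_n\tilde G_n(m)\ge c\Big(\frac{\alpha_{1n}^+}t+\frac{\alpha_{2n}}{t^p}+\alpha_{3n}t^4\Big)-\frac{C\alpha_{1n}^-}t-\zeta_n(t^{-1/4}+t^{-3/4})-o_p(1). \tag{A.11}$$

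Since $\alpha_1>0$ or $\alpha_2>0$, the right side exceeds any given level for all sufficiently small $t$, with probability arbitrarily close to 1 for large $n$. If $\alpha_3>0$, the same holds for all sufficiently large $t$. Comparison with $Y_n(1)=O_p(1)$ then proves tightness.

If $\alpha_3=0$, then $\min Y<0$ almost surely. Given $\epsilon>0$, there are therefore a compact interval and an $\eta>0$ such that, for large $n$, $Y_n$ falls below $-\eta$ on that interval with probability at least $1-\epsilon$. By (A.11), with probability at least $1-\epsilon$, $Y_n$ exceeds $-\eta$ outside a sufficiently large compact interval. This proves tightness in the remaining rows.

Finally, tight minimizers converge in distribution when the processes converge in distribution uniformly on compact sets, and the limit is continuous with an almost surely unique minimizer (van der Vaart and Wellner 1996, Theorem 3.2.2). This completes the proof.

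## References

Altman, N.S. (1990) "Kernel Smoothing of Data with Correlated Errors," *Journal of the American Statistical Association* **85** 749-759.

Anderson, T.W. (1971) **The Statistical Analysis of Time Series**, New York: Wiley.

Arlot, S. (2019) "Minimal Penalties and the Slope Heuristics: A Survey," arXiv:1901.07277.

Arlot, S. and Bach, F. (2009) "Data-Driven Calibration of Linear Estimators with Minimal Penalties," arXiv:0909.1884.

Birgé, L. and Massart, P. (2007) "Minimal Penalties for Gaussian Model Selection," *Probability Theory and Related Fields* **138** 33-73.

Brockwell, P.J. and Davis, R.A. (1991) **Time Series: Theory and Methods**, 2nd ed., New York: Springer.

Chu, C.-K. and Marron, J.S. (1991) "Comparison of Two Bandwidth Selectors with Dependent Errors," *Annals of Statistics* **19** 1906-1918.

De Brabanter, K., De Brabanter, J., Suykens, J.A.K. and De Moor, B. (2011) "Kernel Regression in the Presence of Correlated Errors," *Journal of Machine Learning Research* **12** 1955-1976.

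Hall, P., Lahiri, S.N. and Polzehl, J. (1995) "On Bandwidth Choice in Nonparametric Regression with Both Short- and Long-Range Dependent Errors," *Annals of Statistics* **23** 1921-1936.

Hall, P. and Marron, J.S. (1991) "Local Minima in Cross-Validation Functions," *Journal of the Royal Statistical Society*, Ser. B, **53** 245-252.

Härdle, W., Hall, P. and Marron, J.S. (1988) "How Far Are Automatically Chosen Regression Smoothing Parameters from Their Optimum?" *Journal of the American Statistical Association* **83** 86-95.

Hart, J.D. (1991) "Kernel Regression Estimation with Time Series Errors," *Journal of the Royal Statistical Society*, Ser. B, **53** 173-187.

Kim, J. and Pollard, D. (1990) "Cube Root Asymptotics," *Annals of Statistics* **18** 191-219.

Opsomer, J., Wang, Y. and Yang, Y. (2001) "Nonparametric Regression with Correlated Errors," *Statistical Science* **16** 134-153.

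Rice, J. (1984) "Bandwidth Choice for Nonparametric Regression," *Annals of Statistics* **12** 1215-1230.

van der Vaart, A.W. and Wellner, J.A. (1996) **Weak Convergence and Empirical Processes**, New York: Springer.
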